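# Time Series Prediction and the Discrepancy of Switching Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Online-to-batch guarantees for non-stationary non-mixing time series involve a discrepancy defined as a supremum over sequences of hypotheses. We study how far this family of sequences can be reduced when any learner is allowed. We consider convex Lipschitz losses on a Euclidean ball of unrestricted dimension, and sequences that switch only at $K$ prescribed times. For every choice of these times, we determine up to absolute constants the minimax expected excess risk over processes with zero discrepancy. With $T$ observations and the best choice of times, it is $\Theta(T^{-(1-2^{-K})/2})$. Thus zero discrepancy over constant sequences does not make learning possible, while $\log_2\log_2T\pm O(1)$ switches are necessary and sufficient for the rate $T^{-1/2}$. Bounds based on worst-case regret need $\Omega(T)$ switches for that rate. For bounded multi-output least squares in unrestricted dimension, with a known bound $\Delta$ on the discrepancy, we show that $\Theta(\log\log T)$ switches are necessary and sufficient to obtain excess risk $O(\Delta+T^{-1/2})$ for every $\Delta$.

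**Keywords:** time series prediction, on-line learning, discrepancy, lower bounds, stochastic convex optimization, non-stationary, non-mixing.

## 1. Introduction

Forecasts of electricity load, traffic or sales are made from a single record, whose entries are dependent and whose distribution changes over time. Such a record may represent the forecasting task only on average. The risk of a hypothesis can be far from its target value at every step, while its average over a day or a year is close to it.

Two kinds of guarantees are available without stationarity or mixing. Kuznetsov and Mohri (2015) bound the forecasting error by a sequential complexity and a *static* discrepancy, which compares the target risk of a fixed hypothesis with its risk averaged over the sample. Kuznetsov and Mohri (2016), extending the conversion of Cesa-Bianchi et al. (2004), replace the complexity by the regret of an on-line algorithm. This matters for convex losses in high dimension, where uniform convergence fails (Shalev-Shwartz et al., 2009) but the average regret is $O(T^{-1/2})$ (Zinkevich, 2003). In exchange, the discrepancy becomes a supremum over all the *sequences* that the algorithm may play, so that fluctuations of the risk no longer cancel over time.

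Is the larger discrepancy an artifact of the conversion? Could another learner work with the static one? If not, how often must the sequences be allowed to switch? The conversion itself suggests a pessimistic answer, since an on-line algorithm that switches $K$ times has worst-case average regret $\Omega(1/\sqrt{K+1})$.

We answer these questions for convex Lipschitz losses in unrestricted dimension. Suppose that the switching times cut the sample into blocks of lengths $n_0,\dots,n_K$, and that the discrepancy over the corresponding sequences is zero. We prove that the minimax excess risk is, up to absolute constants, the number $\epsilon$ for which the recursion
$$S_0=\epsilon^2,\qquad S_j=S_{j-1}+n_jS_{j-1}^2 \tag{1}$$
ends at $S_K=1$. With no switch, every learner has constant worst-case excess risk. With one, two and three well-placed switches, the rates are $T^{-1/4}$, $T^{-3/8}$ and $T^{-7/16}$. The lower bound holds in dimension polynomial in $T$, against learners that see each loss function in full and have unlimited computation.

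We also treat positive discrepancy for bounded multi-output least squares. In dimension exponential in $T$, a discrepancy $\Delta$ over sequences with $K$ switches forces excess risk $\Omega(\Delta^{1-3^{-K}})$, however long the sample is. Conversely, about $\log_2\log_2T$ switches suffice for excess risk $O(\Delta+T^{-1/2})$ when $\Delta$ is known.

Among earlier works, Dawid and Tewari (2020) show that, for binary classification and scalar regression with the absolute loss, the averaged conditional risk can be minimized exactly when the class is on-line learnable. Our case $K=0$ shows that this equivalence fails for convex losses on a Hilbert ball. Eichner et al. (2019) prove an $\Omega(1/K)$ lower bound for $K$ cycles of independent block-cyclic data, for methods restricted to sequential oracle queries. Our bounds place no restriction on the learner, and they require dependence. Zhou et al. (2026) study what one time split contributes to estimating averaged conditional probabilities. A $\log\log T$ threshold is familiar from batched bandits (Perchet et al., 2016). There the batches constrain the learner, whereas here the blocks constrain the process.

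Our constructions use penalized directions that happen to be absent from the sample, an idea of Shalev-Shwartz et al. (2009), and pack them in low dimension as Feldman (2016) does. Amir et al. (2021a,b) use such directions to prove $\Omega(\epsilon^{-4})$ iteration bounds for full-batch methods on i.i.d. data. Confining a method to the span of what it has seen is a standard device (Nemirovski and Yudin, 1983). Our learner is an iterated proximal method, as in Wang et al. (2017) and Feldman et al. (2020). Their stability analysis needs independence, and we replace it by a martingale inequality.

Section 2 defines the scenario. Section 3 proves the lower bound and the matching guarantee. Section 4 derives explicit rates and treats least squares.

## 2. Learning scenario

Let $H$ be the closed unit ball of $\mathbb R^d$, and let $Z_1,\dots,Z_{T+1}$ be a stochastic process with natural filtration $(\mathcal F_t)$. The observation $Z_t$ specifies a loss $f_t=L(\cdot,Z_t)$ on $H$ and may also carry side information. We assume that $f_t$ is convex and 1-Lipschitz, and normalized so that $f_t(0)=0$. The path-dependent risk is
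$$R_t(w)=\mathbb E[f_t(w)\mid\mathcal F_{t-1}].$$
A possibly randomized learner receives $Z_1,\dots,Z_T$ and returns $\hat w\in H$. Its excess risk is $R_{T+1}(\hat w)-\min_HR_{T+1}$.

A *schedule* $\pi$ with $K$ switches is a partition of $[T]$ into consecutive nonempty blocks $B_0,\dots,B_K$, of lengths $n_0,\dots,n_K$. Let $H_\pi\subseteq H^T$ be the set of sequences that are constant on each block, and define
$$\operatorname{disc}(\pi)=\sup_{\mathbf w\in H_\pi}\Big|\frac1T\sum_{t=1}^T\big(R_{T+1}(w_t)-R_t(w_t)\big)\Big|.$$
Up to a shift of the time index, this is the discrepancy (3) of Kuznetsov and Mohri (2016), with uniform weights and $H_{\mathcal A}=H_\pi$. For $K=0$ it is the static discrepancy.

Let $\bar R_j$ be the average of $R_t$ over $B_j$, and let $\delta_j=\sup_H|\bar R_j-R_{T+1}|$. Then
$$\max_j\frac{n_j}{T}\delta_j\le\operatorname{disc}(\pi)\le\max_j\delta_j, \tag{2}$$
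where the first inequality uses sequences that vanish outside one block.

We study the minimax excess risk
$$\mathfrak M(\pi,\Delta)=\sup_d\ \inf_{\hat w}\ \sup_{\operatorname{disc}(\pi)\le\Delta\ \text{a.s.}}\mathbb E\Big[R_{T+1}(\hat w)-\min_HR_{T+1}\Big].$$
The learner knows $\pi$ and $\Delta$. The schedule places no constraint on how it uses the data.

For comparison, consider an on-line algorithm that plays in $H_\pi$, with $d>K+1$. In each block, an adversary can repeat a linear loss whose unit gradient is orthogonal to the current hypothesis and to the earlier gradients. The regret is then $(\sum_jn_j^2)^{1/2}\ge T/\sqrt{K+1}$; see also Chen et al. (2020). Theorem 2 of Kuznetsov and Mohri (2016), combined with a worst-case regret bound, therefore gives at best $(K+1)^{-1/2}$ at zero discrepancy.

Finally, let $\epsilon_\pi\in(0,1]$ be the unique $\epsilon$ for which (1) gives $S_K=1$. Summing $1/S_{j-1}-1/S_j=n_jS_{j-1}/S_j\le n_j$ over $j\ge1$ shows that
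$$\epsilon_\pi\ge T^{-1/2}. \tag{3}$$

## 3. Theory

We prove that $\epsilon_\pi/200\le\mathfrak M(\pi,0)\le77\epsilon_\pi$ for every schedule. Section 3.1 describes a device shared by our two constructions. Section 3.2 gives the lower bound and Section 3.3 the learner.

### 3.1. Hidden indices

In each block, set $\alpha_t=1$ on the first half and $\alpha_t=0$ on the second half, with $\alpha_t=1/2$ at the middle time if the length is odd. Let $\beta_t=1-\alpha_t$. Both weights average to $1/2$ over every block.

Let $V=\mathbb F_2^{T+1}\setminus\{0\}$, and let $b_1,\dots,b_{T+1}$ be independent and uniform in $\mathbb F_2^{T+1}$. An index $x\in V$ is *shown* at time $t$ if $b_t\cdot x=1$. For fixed $x$ this has probability $1/2$.

Let $\tau_0=\lfloor n_0/2\rfloor$. For $j\ge1$, let $\tau_j$ be the last time in $B_j$ with $\alpha_t>0$. Define $x_j$ as the first element of $V$, in a fixed order, that is not shown at any of the times $1,\dots,\tau_j$. It exists because at most $T$ linear constraints are imposed in dimension $T+1$.

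**Lemma 1** *The indices have the following properties.*

*(a) If $t\in B_j$ and $\beta_t>0$, then $x_0$ is determined by $b_1,\dots,b_{t-1}$, and $x_1,\dots,x_j$ are determined by $b_1,\dots,b_t$.*

*(b) On an event $E_0$ of probability at least $1/2$, the index $x_k$ is not shown at time $t$ whenever $t\in B_j$, $\alpha_t>0$ and $k\ge j$.*

**Proof** In (a) we have $t>\tau_0$ and $t\ge\tau_j$. In (b) we have $t\le\tau_k$, unless $k=0$ and $t$ is the middle time of $B_0$. In that case $b_t$ is independent of $x_0$, so $x_0$ is not shown with probability $1/2$. ■

### 3.2. Lower bound

We will construct a vector $g$ that is proportional to an approximate subgradient of the target risk at the origin, and is orthogonal to every vector in the sample. The learner then cannot improve on the origin.

Each block exposes the directions that were hidden in earlier blocks. We keep the exposed vectors orthogonal to $g$ by adding to them, at each time, a fresh direction that is still hidden. If $\|g\|^2$ is currently about $S$, this requires a component $S$ of $g$ along the fresh direction. Each time step thus adds $S^2$ to $\|g\|^2$, which explains (1).

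**Theorem 2** *For every schedule $\pi$ and every learner in dimension $d=(1000T)^{48}$, there is a process with $\operatorname{disc}(\pi)=0$ on which the expected excess risk is at least $\epsilon_\pi/200$.*

**Proof** Let $\epsilon=\epsilon_\pi$, and let $S_0,\dots,S_K$ be given by (1). Set
$$N=1000T,\qquad\theta=N^3,\qquad M=N^{16},$$
so that $d=M^3$. We have not optimized these powers.

*Step 1: the vectors.* Consider an auxiliary Euclidean space with orthonormal basis consisting of $u$, $e(x)$ and $e(x,t,i)$, for $x\in V$, $t\in[T]$ and $i\in[M]$. The *pieces* of level $k$ and index $x$ are the elements of
$$A_0(x)=\{\epsilon\,e(x)\},\qquad A_k(x)=\Big\{S_{k-1}\sum_{t\in B_k}e(x,t,m_t):\ m\in[M]^{B_k}\Big\}\quad(k\ge1).$$
Different levels are orthogonal. A piece has squared norm $S_0$ at level $0$, and $S_k-S_{k-1}$ at level $k\ge1$.

Draw $i_1,\dots,i_T$ independently and uniformly from $[M]$. Define
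$$a_0^*=\epsilon\,e(x_0),\qquad a_k^*=S_{k-1}\sum_{t\in B_k}e(x_k,t,i_t)\quad(k\ge1),$$
$$y=\frac\epsilon2\big(u-e(x_0)\big),\qquad g=y+\sum_{k=0}^Ka_k^*.$$
Then $\|g\|\le1$ and $\langle y,g\rangle=0$. A piece $a$ of level $k$ satisfies $0\le\langle a,g\rangle\le\|a\|^2$. This inner product is determined by the end of $B_k$, and it vanishes unless $a$ has index $x_k$.

Let $\mathcal A_{k,t}$ consist of $0$ and all pieces of level $k$ whose index is shown at time $t$. For $t\in B_j$ with $\beta_t>0$, and for $k<j$, let $\tilde{\mathcal A}_{k,t}$ be the image of $\mathcal A_{k,t}$ under the injective map
$$a\ \mapsto\ a-\frac{\langle a,g\rangle}{S_{j-1}}\,e(x_j,t,i_t). \tag{4}$$
Every element of $\tilde{\mathcal A}_{k,t}$ is orthogonal to $g$. If one piece is chosen at each level $k<j$, the coefficients $\langle a,g\rangle/S_{j-1}$ sum to at most $1$.

Let $\Gamma$ map the auxiliary space to $\mathbb R^d$ and have independent $\mathcal N(0,1/d)$ entries. Call $\Gamma$ *good* if
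$$|\langle\Gamma e,\Gamma e'\rangle-\langle e,e'\rangle|\le1/M$$
for all basis vectors $e,e'$. By the standard tail bounds for Gaussian inner products and chi-square variables, each pair fails with probability at most $2e^{-d/(8M^2)}=2e^{-M/8}$. There are at most $4^{T+1}(TM+1)^2$ pairs, so $\Gamma$ is good with probability at least $1-M^{-2}$.

Until Step 5 we fix a good $\Gamma$. If $a$ has at most $M$ nonzero coordinates, then
$$\|\Gamma a\|^2\le\|a\|^2+\|a\|_1^2/M\le2\|a\|^2. \tag{5}$$

*Step 2: the losses.* For a finite set $\mathcal A$, let
$$\sigma[\mathcal A](w)=\frac1\theta\log\Big(\frac1{|\mathcal A|}\sum_{a\in\mathcal A}e^{\theta\langle\Gamma a,w\rangle}\Big).$$
This function is convex and vanishes at $0$. It is at most $\max_{a\in\mathcal A}\langle\Gamma a,w\rangle$, and falls short of that maximum by at most $\theta^{-1}\log|\mathcal A|$.

For $t\in B_j$, omitting terms whose coefficient is zero, define
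$$Q_t=2\alpha_t\sum_{k\ge j}\sigma[\mathcal A_{k,t}]+\beta_t\Big(\langle\Gamma y,\cdot\rangle+2\sum_{k<j}\sigma[\tilde{\mathcal A}_{k,t}]\Big).$$
At the target time, define
$$Q_{T+1}=\tfrac12\langle\Gamma y,\cdot\rangle+\sum_{k=0}^K\sigma[\mathcal A_{k,T+1}].$$
By Lemma 1(a), $Q_t$ depends only on the random draws made up to time $t$.

Each gradient of $Q_t$ is a convex combination of vectors $\Gamma a$, where $a$ is obtained by choosing one element from each set in the definition. Such an $a$ has at most $T+4$ nonzero coordinates. Its norm is at most $2+1+2=5$, where the three terms come from the pieces, from $y$, and from the perturbations (4). By (5), $Q_t/8$ is 1-Lipschitz.

*Step 3: zero discrepancy.* We include all random draws made at time $t$ in $Z_t$ as side information, so that they generate the filtration. Let $Q_t^\circ$ be $Q_t$ with the tildes removed. Let $\Psi_k=\mathbb E\,\sigma[\mathcal A_{k,t}]$, which does not depend on $t$. By Lemma 1(a), the average of $\mathbb E[Q_t^\circ\mid\mathcal F_{t-1}]$ over any block equals
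$$G:=\tfrac12\langle\Gamma y,\cdot\rangle+\sum_{k=0}^K\Psi_k=\mathbb E[Q_{T+1}\mid\mathcal F_T].$$

It remains to cancel $C_t=\mathbb E[Q_t-Q_t^\circ\mid\mathcal F_{t-1}]$. Condition also on $b_t$ and average over $i_t$. By (5), Lemma 9 of Appendix A applies to each level $k<j$, with $z_i=\Gamma e(x_j,t,i)$. It shows that, on $H$, the gradient and Hessian of $C_t$ have norm at most $200T\theta^2/\sqrt M\le4/N$.

Using a further independent coin at each time $t\le T+1$, set
$$f_t=\begin{cases}Q_t/8&\text{with probability }1-1/N,\\[2pt] \frac14\|\cdot\|^2-\frac{N-1}8C_t&\text{with probability }1/N.\end{cases}$$
In both cases $f_t$ is convex and 1-Lipschitz on $H$, and vanishes at $0$. With $c=(N-1)/(8N)\in[1/9,1/8]$, we obtain
$$R_t=c\,\mathbb E[Q_t^\circ\mid\mathcal F_{t-1}]+\frac{\|\cdot\|^2}{4N}.$$
Every block average therefore equals $R_{T+1}=cG+\|\cdot\|^2/(4N)$, and $\operatorname{disc}(\pi)=0$.

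*Step 4: the target risk.* We have $\sum_k\log|\mathcal A_{k,t}|\le T(T+1)\log2+T\log M\le N^2$. Given $\mathcal F_T$, the set $\mathcal A_{k,T+1}$ always contains $0$, and it contains $a_k^*$ with probability $1/2$. Hence
$$G(w)\ge\tfrac12\langle\Gamma g,w\rangle-1/N\qquad\text{for all }w\in H.$$
Let $w^*=-\Gamma u/2\in H$. Pieces of level $k$ have no $u$ coordinate and have $\ell_1$ norm at most $n_k$. Since $\Gamma$ is good,
$$G(w^*)\le-\frac\epsilon8\Big(1-\frac2M\Big)+\frac T{2M}\le-\frac\epsilon8+\frac1N.$$
By (3), $1/N\le\epsilon/1000$. For all $w\in H$ it follows that
$$R_{T+1}(w)-R_{T+1}(w^*)\ge\frac c2\langle\Gamma g,w\rangle+\frac\epsilon{72}-\frac1{2N}\ge\frac c2\langle\Gamma g,w\rangle+\frac\epsilon{80}. \tag{6}$$

*Step 5: the learner.* Now let $\Gamma$ be random and independent of all the other draws. Let $E$ be the event that $E_0$ holds and that the coin selects $Q_t/8$ at every $t\le T$. This event does not depend on $\Gamma$, and $\mathbb P(E)\ge0.499$. If $\Gamma$ is not good the losses may be inadmissible, and we extend the learner to inadmissible inputs by letting it return $0$.

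On $E$, every vector $a$ such that $\Gamma a$ occurs in $Q_1,\dots,Q_T$ is orthogonal to $g$. For $y$ and the perturbed pieces this was shown in Step 1. For the other pieces it follows from Lemma 1(b).

Condition on all the randomness other than $\Gamma$, including that of the learner. On $E$, the output $\hat w$ is then a function of the restriction of $\Gamma$ to $g^\perp$. This restriction is independent of the centered Gaussian vector $\Gamma g$. Therefore $\mathbb E[1_E\langle\Gamma g,\hat w\rangle]=0$.

Since $\mathbb E\|\Gamma g\|^2\le1$, the Cauchy–Schwarz inequality shows that restricting this expectation to good $\Gamma$ changes it by at most $1/M$. Excess risk is nonnegative, so (6) gives
$$\mathbb E\Big[1_{\Gamma\text{ good}}\big(R_{T+1}(\hat w)-\min_HR_{T+1}\big)\Big]\ge0.49\cdot\frac\epsilon{80}-\frac1M\ge\frac\epsilon{200}.$$
Some good $\Gamma$ therefore yields the required process. ■

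For $K=0$ we have $\epsilon_\pi=1$. No learner can thus have a vanishing dimension-free guarantee in terms of the static discrepancy alone.

Dependence is essential here. For independent observations with zero static discrepancy, regularized empirical risk minimization attains $O(T^{-1/2})$, because the replace-one argument of Shalev-Shwartz et al. (2009) does not need identical distributions.

### 3.3. Matching guarantee

The preceding construction shows that the empirical loss of a data-dependent point can be far below its risk. The next lemma shows that, in expectation, it cannot be far below the risk of the point's *conditional mean*. We number the times of an interval $1,\dots,n$, and write $\mathcal F_0$ for the information available before it.

**Lemma 3** *Let $F$ be an $\mathcal F_0$-measurable convex function with $\sup_H|\frac1n\sum_{t=1}^nR_t-F|\le\delta$ almost surely. Let $\hat w\in H$ be $\mathcal F_n$-measurable, and set $w_0=\mathbb E[\hat w\mid\mathcal F_0]$ and $\rho^2=\mathbb E\|\hat w-w_0\|^2$. Then, for every integer $1\le m\le n$,*
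$$\mathbb E\,\frac1n\sum_{t=1}^nf_t(\hat w)\ge\mathbb EF(w_0)-\frac{2\rho}{\sqrt m}-2m\delta.$$

**Proof** Let $w_t=\mathbb E[\hat w\mid\mathcal F_t]$. By Jensen's inequality and the Lipschitz property,
$$\mathbb Ef_t(\hat w)\ge\mathbb Ef_t(w_t)\ge\mathbb ER_t(w_{t-1})-\mathbb E\|w_t-w_{t-1}\|.$$
Martingale increments are orthogonal, so the last term averages to at most $\rho/\sqrt n\le\rho/\sqrt m$.

The numbers $\mathbb E\|w_{t-1}-w_0\|^2$ are nondecreasing in $t$ and lie in $[0,\rho^2]$. Choose deterministic times $0=t_0<\dots<t_r=n$, with $r\le m$, such that these numbers vary by at most $\rho^2/m$ on each interval $(t_{l-1},t_l]$. Set $v_l=w_{t_l-1}$. On the $l$th interval $\mathbb E\|w_{t-1}-v_l\|\le\rho/\sqrt m$, so replacing $w_{t-1}$ by $v_l$ costs at most another $\rho/\sqrt m$.

Let $U_s=F-\frac1n\sum_{t\le s}R_t$. Summation by parts gives
$$\frac1n\sum_{l=1}^r\ \sum_{t_{l-1}<t\le t_l}R_t(v_l)=F(v_1)-U_n(v_r)+\sum_{l=1}^{r-1}\big(U_{t_l}(v_{l+1})-U_{t_l}(v_l)\big).$$
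For $s\ge1$, the function $U_s$ is $\mathcal F_{s-1}$-measurable and is uniformly within $\delta$ of $\frac1n\sum_{t>s}R_t$. It is therefore within $\delta$ of the conditional expectation of that sum given $\mathcal F_{s-1}$, which is convex. Since $\mathbb E[v_{l+1}\mid\mathcal F_{t_l-1}]=v_l$, each term of the last sum has expectation at least $-2\delta$. Finally, $|U_n|\le\delta$ and $\mathbb EF(v_1)\ge\mathbb EF(w_0)$. ■

Our learner discards $B_0$. It uses successive intervals $J_1,\dots,J_r$, each a union of later blocks, and parameters $\lambda_i>0$. Starting from $c_0=0$, it computes
$$c_i=\operatorname*{argmin}_{w\in H}\ \hat F_i(w)+\lambda_i\|w-c_{i-1}\|^2,\qquad\hat F_i=\frac1{|J_i|}\sum_{t\in J_i}f_t, \tag{7}$$
and returns $c_r$.

For the analysis, let $F=\bar R_0$, which is determined before $J_1$ begins. Define
$$P_i=F+\lambda_i\|\cdot-c_{i-1}\|^2,\qquad\bar c_i=\operatorname*{argmin}_HP_i,\qquad D_i^2=\mathbb E\|c_i-\bar c_i\|^2.$$
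We have $P_1(\bar c_1)\le\min_HF+\lambda_1$ and
$$P_{i+1}(\bar c_{i+1})\le P_{i+1}(\bar c_i)\le P_i(\bar c_i)+\lambda_{i+1}\|c_i-\bar c_i\|^2.$$
Hence
$$\mathbb E\Big[P_r(\bar c_r)-\min_HF\Big]\le\lambda_1+\sum_{i=1}^{r-1}\lambda_{i+1}D_i^2. \tag{8}$$

**Theorem 4** *For every schedule $\pi$ and every $\Delta\ge0$,*
$$\mathfrak M(\pi,\Delta)\le77\max\{\epsilon_\pi,\bar\Delta^{1/7}\},\qquad\text{where }\bar\Delta=T\Delta/\min_jn_j.$$
*In particular, $\epsilon_\pi/200\le\mathfrak M(\pi,\Delta)\le77\epsilon_\pi$ whenever $\bar\Delta\le\epsilon_\pi^7$, which includes $\Delta=0$.*

**Proof** Let $\epsilon=\max\{\epsilon_\pi,\bar\Delta^{1/7}\}$. If $\epsilon^2\ge1/2$, returning $0$ suffices. Otherwise run (1) from $S_0=\epsilon^2$, so that $S_K\ge1$.

Set $j_0=0$ and $s_0=\epsilon^2$. While $s_{i-1}<1/2$, let $j_i$ be the first index with $S_{j_i}\ge2s_{i-1}$. Let $s_i=\min\{S_{j_i},1\}$, and let $J_i$ be the union of the blocks $B_j$ with $j_{i-1}<j\le j_i$. This stops at some $r\ge1$ with $s_r\ge1/2$.

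By construction, $s_i\ge2s_{i-1}$ and
$$s_i/2\le S_{j_i}-S_{j_{i-1}}\le4|J_i|s_{i-1}^2.$$
Thus $\mu_i=s_i/(8s_{i-1}^2)$ lies in $[1/2,|J_i|]$, and $m_i=\lceil\mu_i\rceil$ is at most $\min\{2\mu_i,|J_i|\}$. Set $\lambda_i=2^is_{i-1}/\epsilon$ for $1\le i\le r+1$.

By (2), the hypothesis of Lemma 3 holds on each $J_i$ with $\delta=2\bar\Delta$. Strong convexity of the objective in (7) gives
$$\hat F_i(c_i)+\lambda_i\|c_i-c_{i-1}\|^2+\lambda_i\|c_i-\bar c_i\|^2\le\hat F_i(\bar c_i)+\lambda_i\|\bar c_i-c_{i-1}\|^2.$$
The point $\bar c_i$ is determined before $J_i$, so the right side has expectation at most $\mathbb EP_i(\bar c_i)+\delta$.

Let $w_0$ be the conditional mean of $c_i$ at the start of $J_i$. Then $\mathbb E\|c_i-w_0\|^2\le D_i^2$. By Lemma 3 and Jensen's inequality, the first two terms on the left have total expectation at least
$$\mathbb EP_i(w_0)-2D_i/\sqrt{m_i}-2m_i\delta.$$
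Since $P_i(w_0)\ge P_i(\bar c_i)$, we obtain
$$\lambda_iD_i^2\le\frac{2D_i}{\sqrt{m_i}}+3m_i\delta,\qquad\text{and hence}\qquad D_i^2\le\frac4{\lambda_i^2m_i}+\frac{6m_i\delta}{\lambda_i}.$$
Substituting the parameters gives $\lambda_{i+1}D_i^2\le64\epsilon\,2^{-i}+3\delta/s_{i-1}^3$. The sum of these terms over $i\le r$ is at most $64\epsilon+4\delta\epsilon^{-6}$.

Since $F$ is 1-Lipschitz and $\lambda_{r+1}\ge2/\epsilon$,
$$\mathbb EF(c_r)\le\mathbb EP_r(\bar c_r)+D_r\le\mathbb EP_r(\bar c_r)+\lambda_{r+1}D_r^2+\epsilon/8.$$
With (8) and $\lambda_1=2\epsilon$, the expected excess for $F$ is at most $67\epsilon+8\bar\Delta\epsilon^{-6}$. Passing from $F$ to $R_{T+1}$ costs at most $2\bar\Delta$. As $\bar\Delta\le\epsilon^7$, the total is at most $77\epsilon$. The lower bound in the last claim is Theorem 2. ■

## 4. Applications

We first turn the recursion into explicit rates. We then consider the squared loss, where a similar threshold holds at positive discrepancy.

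### 4.1. Number of switches

For $K\le T/4$, the *geometric schedule* $\pi_K$ has $n_j=\lceil T2^{-j-1}\rceil$ for $1\le j\le K$. Its first block has length $n_0\ge T/4$.

**Corollary 5** *Let $p_K=(1-2^{-K})/2$. Every schedule with $K$ switches satisfies*
$$(2T)^{-p_K}\le\epsilon_\pi\le\prod_{j=1}^Kn_j^{-2^{-j-1}}.$$
*For all $0\le K<T$, the minimum of $\mathfrak M(\pi,0)$ over these schedules is $\Theta(T^{-p_K})$, with absolute constants.*

**Proof** Let $z_j=2TS_j$. By (3), $z_j\ge2$, so $z_j\le z_{j-1}+z_{j-1}^2/2\le z_{j-1}^2$. Thus $2T\le(2T\epsilon_\pi^2)^{2^K}$, which is the lower bound. The upper bound follows by iterating $S_{j-1}\le(S_j/n_j)^{1/2}$.

For $\pi_K$ the product is at most $3T^{-p_K}$, because $\sum_{j\ge1}(j+1)2^{-j-1}=3/2$. Theorem 4 now proves the last claim for $K\le T/4$. For larger $K$, refine $\pi_{\lfloor T/4\rfloor}$, whose rate is already $O(T^{-1/2})$. Refinement only shrinks the class of processes. ■

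The ratio of the best rate to $T^{-1/2}$ is of order $T^{2^{-K-1}}$. It is bounded exactly when $K\ge\log_2\log_2T-O(1)$.

The corollary also covers seasonal series. Suppose that the conditional risks average to the target over each of $K+1$ periods of equal length. For fixed $K$, the minimax rate is $\Theta(T^{-p_K})$. Two long periods are therefore polynomially less informative, in the worst case, than three shorter ones with the same total length.

### 4.2. Least squares

Suppose that $Z_t$ contains a matrix $X_t$ and a vector $Y_t$, with any number of rows, such that $\|X_t\|_{\mathrm{op}}\le1$ and $\|Y_t\|\le1$. The normalized squared loss is
$$f_t(w)=\tfrac14\big(\|X_tw-Y_t\|^2-\|Y_t\|^2\big).$$
Let $\mathfrak M_{\mathrm{sq}}(\pi,\Delta)$ be the minimax excess risk restricted to these losses. They satisfy the assumptions of Section 2, so the next lower bound also applies to $\mathfrak M(\pi,\Delta)$.

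**Theorem 6** *For every schedule with $K$ switches and every $\Delta\in(0,1]$,*
$$\mathfrak M_{\mathrm{sq}}(\pi,\Delta)\ge\Delta^{1-3^{-K}}/2640.$$
*The bound is witnessed in dimension at most $(K+1)2^{T+1}$.*

**Proof** Let $A=\Delta^{-3^{-K}}/3$, so that $\Delta^{1-3^{-K}}=3A\Delta$. If $A<1$, take $d=1$, let all training observations vanish, and let $(X_{T+1},Y_{T+1})=\sqrt\Delta\,(1,\pm1)$. The discrepancy is at most $\Delta$, and one of the two signs gives expected excess risk at least $\Delta/4$.

Assume now that $A\ge1$. Define
$$\gamma_0=1,\qquad\gamma_k=2^kA\gamma_{k-1}^3,\qquad\kappa_k=2^kA\Delta\gamma_k^2.$$
The $\gamma_k$ increase, and $\kappa_k/\Delta=8(\kappa_{k-1}/\Delta)^3$. Hence $3\kappa_k/\Delta\le(3A)^{3^k}$, and $\kappa_k\le1$ for $k\le K$.

Take an orthonormal basis consisting of $u$ and $e(k,x)$, for $0\le k\le K$ and $x\in V$. Write $e_k=e(k,x_k)$, and define
$$\ell(w)=\kappa_0\big(\langle u-e_0,w\rangle-1\big)^2,\qquad\psi_{k,t}(w)=\kappa_k\sum_{x\text{ shown at }t}\langle e(k,x),w\rangle^2.$$
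For $t\in B_j$ and $k<j$, obtain $\tilde\psi_{k,t}$ from $\psi_{k,t}$ by replacing $e_k$, if it occurs, with $e_k-(\gamma_k/\gamma_j)e_j$. Then
$$\Big|\sum_{k<j}(\tilde\psi_{k,t}-\psi_{k,t})(w)\Big|\le2\|w\|^2\sum_{k<j}\frac{\kappa_k\gamma_k}{\gamma_j}\le2\Delta\|w\|^2. \tag{9}$$

Set
$$Q_t=\alpha_t\sum_{k\ge j}\psi_{k,t}+\beta_t\Big(\ell+\sum_{k<j}\tilde\psi_{k,t}\Big),\qquad Q_{T+1}=\frac12\Big(\ell+\sum_{k=0}^K\psi_{k,T+1}\Big).$$
Each $Q_t$ is a sum of squares of affine functions. Its quadratic part is at most $5\|w\|^2$, and $Q_t(0)\le1$. Using one row for each square, we can write $Q_t/5=\|X_tw-Y_t\|^2$ with admissible $(X_t,Y_t)$. Then $f_t=(Q_t-Q_t(0))/20$. We include $b_t$ in $Z_t$.

Without the tildes, every block average of the risks would equal $R_{T+1}$, by Lemma 1(a). By (9) and (2), $\operatorname{disc}(\pi)\le\Delta/10$.

Since $Q_{T+1}\ge0$ and $Q_{T+1}(u)=0$, the excess risk of $w$ is at least
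$$\frac1{40}\Big(\kappa_0z^2+\sum_{k=0}^K\frac{\kappa_k}2\langle e_k,w\rangle^2\Big),\qquad\text{where }z=\langle u-e_0,w\rangle-1.$$
Let $g=u+\sum_k\gamma_ke_k$. We have
$$\langle g,w\rangle-1=z+2\langle e_0,w\rangle+\sum_{k\ge1}\gamma_k\langle e_k,w\rangle,\qquad\frac1{\kappa_0}+\frac8{\kappa_0}+\sum_{k\ge1}\frac{2\gamma_k^2}{\kappa_k}\le\frac{11}{\kappa_0}.$$
By the Cauchy–Schwarz inequality, the excess risk is at least $\kappa_0(\langle g,w\rangle-1)^2/440$.

Now choose the orthonormal basis uniformly at random, independently of the $b_t$. On $E_0$, every row of $X_1,\dots,X_T$ is orthogonal to $g$. Given the $b_t$, reflecting the basis in $g^\perp$ preserves its law and the training sample, and it changes the sign of $g$. Thus $\langle g,\hat w\rangle$ is symmetric on $E_0$.

The expected excess risk is therefore at least $\mathbb P(E_0)\kappa_0/440\ge A\Delta/880$. Some fixed basis attains this bound. ■

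**Theorem 7** *Let $K\le T/4$ and $\nu=1/(2^{K+1}-1)$. For every $\Delta\ge0$,*
$$\mathfrak M_{\mathrm{sq}}(\pi_K,\Delta)\le204\,(\Delta+T^{-1/2})^{1-\nu}.$$

**Proof** Let $\eta=12\Delta+T^{-1/2}$ and $\epsilon=8\eta^{1-\nu}$. If $\epsilon\ge1$, returning $0$ suffices. Otherwise use (7) with $J_i=B_i$ and
$$\lambda_1=\epsilon,\qquad\lambda_{i+1}=8^{-i}\epsilon\lambda_i^2/\eta^2.$$
The numbers $z_i=8^{-i-1}\epsilon\lambda_i/\eta^2$ satisfy $z_{i+1}=z_i^2$ and $z_1=\eta^{-2\nu}$. Hence $z_{K+1}=\eta^{-1-\nu}$ and $\lambda_{K+1}=8^{K+1}$. We stop at the first $r\le K$ with $\lambda_{r+1}\ge1$.

A quadratic function that vanishes at $0$ and is bounded in absolute value by $\delta$ on $H$ has gradient norm at most $3\delta$ on $H$. This follows by separating its even and odd parts. By (2), $\sup_H|\bar R_i-F|\le2^{i+2}\Delta$.

Let $\xi_i=\nabla\hat F_i(\bar c_i)-\nabla F(\bar c_i)$. The vectors $\nabla f_t(\bar c_i)-\nabla R_t(\bar c_i)$, for $t\in B_i$, are martingale differences. Therefore
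$$(\mathbb E\|\xi_i\|^2)^{1/2}\le3\cdot2^{i+2}\Delta+n_i^{-1/2}\le2^i\eta.$$

Write $v=c_i-\bar c_i$. The optimality conditions for $\bar c_i$ and $c_i$, together with strong convexity, give
$$0\le\langle\nabla P_i(\bar c_i),v\rangle\le\|\xi_i\|\|v\|-2\lambda_i\|v\|^2.$$
Thus $\|v\|\le\|\xi_i\|/(2\lambda_i)$, and $\lambda_{i+1}D_i^2\le2^{-i}\epsilon$.

At $i=r$, use $\nabla^2F\preceq I/2$ and $\lambda_r<1$ to obtain
$$F(c_r)\le P_r(c_r)\le P_r(\bar c_r)+\|\xi_r\|\|v\|+\tfrac14\|v\|^2\le P_r(\bar c_r)+\|\xi_r\|^2/\lambda_r^2.$$
Since $\lambda_{r+1}\ge1$, the last term has expectation at most $2^{-r}\epsilon$. By (8), the expected excess for $F$ is at most $2\epsilon$. Passing to $R_{T+1}$ costs $2\delta_0\le8\Delta$. The total is at most $17\eta^{1-\nu}$. ■

For one switch and $T^{-1/2}\le\Delta\le1$, the two theorems match and give $\Theta(\Delta^{2/3})$. In general, they determine the order of the number of switches needed for a guarantee that is linear in the discrepancy.

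**Corollary 8** *Let $T\ge4$. If $\log_2\log_2T\le K\le T/4$, then $\mathfrak M_{\mathrm{sq}}(\pi_K,\Delta)\le300(\Delta+T^{-1/2})$ for every $\Delta$. Conversely, if a schedule with $K$ switches satisfies $\mathfrak M_{\mathrm{sq}}(\pi,\Delta)\le C(\Delta+T^{-1/2})$ for every $\Delta$, where $C\ge1$, then*
$$K\ge\log_3\frac{\log T}{2\log(5280\,C)}.$$

**Proof** In the first case $\nu\le1/\log_2T$, so $(\Delta+T^{-1/2})^{-\nu}\le\sqrt2$ in Theorem 7. For the converse, Theorem 6 with $\Delta=T^{-1/2}$ gives $T^{3^{-K}/2}\le5280\,C$. ■

## 5. Conclusion

For convex losses in high dimension, the passage from fixed hypotheses to hypothesis sequences in the discrepancy is necessary for every learner. The family of sequences can nevertheless be far smaller than the one an on-line algorithm needs. At zero discrepancy, recursion (1) gives the minimax rate of every schedule, and about $\log_2\log_2T$ switches recover the i.i.d. rate.

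Two questions remain open. Our bounds do not give the exact dependence on a positive discrepancy, either for general Lipschitz losses with $K\ge1$ or for least squares with $K\ge2$. We also do not know the smallest dimension in which the lower bounds hold.

## References

I. Amir, Y. Carmon, T. Koren, and R. Livni. Never go full batch (in stochastic convex optimization). In *NeurIPS*, 2021a.

I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). In *COLT*, 2021b.

N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, 50(9), 2004.

L. Chen, Q. Yu, H. Lawrence, and A. Karbasi. Minimax regret of switching-constrained online convex optimization: no phase transition. In *NeurIPS*, 2020.

A. P. Dawid and A. Tewari. On learnability under general stochastic processes. arXiv:2005.07605, 2020.

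H. Eichner, T. Koren, H. B. McMahan, N. Srebro, and K. Talwar. Semi-cyclic stochastic gradient descent. In *ICML*, 2019.

V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. In *NIPS*, 2016.

V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: optimal rates in linear time. In *STOC*, 2020.

V. Kuznetsov and M. Mohri. Learning theory and algorithms for forecasting non-stationary time series. In *NIPS*, 2015.

V. Kuznetsov and M. Mohri. Time series prediction and online learning. In *COLT*, 2016.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44(2), 2016.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. In *COLT*, 2009.

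J. Wang, W. Wang, and N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. In *COLT*, 2017.

J. Zhou, H. Rong, and C. Lin. Two histograms can match a full adaptive log. arXiv:2612.49703, 2026.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## Appendix A. Averaging over Fresh Directions

The following lemma was used in Step 3 of the proof of Theorem 2.

**Lemma 9** *Let $\theta\ge1$ and $M\ge2$. Let $v_l\in\mathbb R^d$ and $c_l\in\mathbb R$ satisfy $\|v_l\|^2+c_l^2\le4$ for $l\in[r]$, and define*
$$\phi(w,s)=\frac1\theta\log\Big(\frac1r\sum_{l=1}^re^{\theta(\langle v_l,w\rangle-c_ls)}\Big).$$
*Suppose that $z_1,\dots,z_M\in\mathbb R^d$ satisfy $\sum_i\langle z_i,v\rangle^2\le2\|v\|^2$ for all $v$. Then, on $H$, the gradient and Hessian of*
$$w\ \mapsto\ \frac1M\sum_{i=1}^M\big(\phi(w,\langle z_i,w\rangle)-\phi(w,0)\big)$$
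*have norm at most $100\theta^2/\sqrt M$, where the Hessian is measured in operator norm.*

**Proof** The first three derivatives of $\phi$ are, respectively, the mean, $\theta$ times the covariance, and $\theta^2$ times the third central moment of a distribution on the vectors $(v_l,-c_l)$. Their norms as multilinear forms are thus at most $\Lambda=16\theta^2$.

Fix $w\in H$ and a unit vector $v$, and let $s_i=\langle z_i,w\rangle$ and $h_i=\langle z_i,v\rangle$. The first derivative of the $i$th summand in direction $v$ has absolute value
$$\big|D\phi(w,s_i)[(v,h_i)]-D\phi(w,0)[(v,0)]\big|\le\Lambda(|s_i|+|h_i|).$$
Its second derivative has absolute value
$$\big|D^2\phi(w,s_i)[(v,h_i),(v,h_i)]-D^2\phi(w,0)[(v,0),(v,0)]\big|\le\Lambda(|s_i|+2|h_i|+h_i^2).$$
The averages of $s_i^2$ and of $h_i^2$ over $i$ are at most $2/M\le1$. Both bounds therefore average to at most $4\Lambda\sqrt{2/M}\le100\theta^2/\sqrt M$. ■
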